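# Positively intersecting supermodular functions and the limits of submodular flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrijver proved that the non-negative edge-weightings of a digraph covering an intersecting supermodular function form a submodular flow polyhedron. Frank extended this to bi-set functions and noted that the case of *positively* intersecting supermodular functions is open, even for set-functions. We show that the theorem fails for this class, already for a function with values 0, 1, 2. This is the smallest possible range.

We also construct a digraph on $n+2$ nodes and a function bounded by $n$ for which an intersection of $s$ submodular flow polyhedra can approximate the covering polyhedron within a factor $\alpha$ only if $s\alpha\ge 2^{\Omega(n)}$. For functions bounded by a constant $k$, the number of submodular flow polyhedra needed for an exact description is, in the worst case, between $n^{k-O(\log k)}$ and $O(n^{2k-1})$. The lower bounds concern coverings without edge capacities. They remain valid for coordinate projections of submodular flow polyhedra on auxiliary digraphs of any size.

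## 1 Introduction

Consider a digraph $D=(V,A)$ and a set-function $p$ on $V$. For $x\in\mathbf R^A$, let $\varrho_x(Z)$ and $\delta_x(Z)$ be the sums of $x$ over the edges entering and leaving $Z$, respectively. Our subject is the **covering polyhedron**
$$R(D,p):=\{x\in \mathbf R^A:\ x\ge 0,\ \varrho_x(Z)\ge p(Z)\text{ for every }Z\subseteq V\},$$
which we always assume to be non-empty. The function $p$ is **intersecting supermodular** if
$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)\tag{1}$$
whenever $X\cap Y\neq\emptyset$. A function $p:2^V\to\mathbf Z_+$ is **positively intersecting supermodular** if (1) holds whenever $X\cap Y\ne\emptyset$ and both $p(X)$ and $p(Y)$ are positive. The following two results underlie the polyhedral treatment of rooted connectivity.

**Theorem 1.1** (Frank [5], see also [7]). *For positively intersecting supermodular $p$, the system defining $R(D,p)$ is totally dual integral.*

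**Theorem 1.2** (Schrijver [9]). *For intersecting supermodular $p:2^V\to\mathbf Z\cup\{-\infty\}$, the set $R(D,p)$ is a submodular flow polyhedron.*

In *Rooted $k$-connections in digraphs* [7], Frank carried both theorems over to bi-set functions. He pointed out that Theorem 1.2 is not known under the weaker hypothesis of Theorem 1.1. He also observed that a positively intersecting supermodular function need not be the non-negative part of an intersecting supermodular one. Obstructions to extending partial submodular functions were later studied by Seshadhri and Vondrák [10] and by Bhaskar and Kumar [1]. Such obstructions concern functions on the given ground-set. They do not by themselves settle Frank's question, since a submodular flow description may use an entirely different digraph.

Our first goal is to answer the question. To allow for auxiliary variables, we call a set a **subflow polyhedron** if it arises from a submodular flow polyhedron with real data by deleting some, possibly none, of the coordinates. The size of the underlying digraph is not restricted.

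**Theorem 1.3.** *There are a digraph $D$ with 12 nodes and 21 edges and a positively intersecting supermodular function $p$ with values $0,1,2$ for which $R(D,p)$ is not a subflow polyhedron.*

The range of $p$ cannot be reduced. If $p\le1$, then replacing its zeros by $-\infty$ gives an intersecting supermodular function, and Theorem 1.2 applies.

Our second goal is to measure the failure. For $\alpha\geq 1$, we say that $Q_1,\dots,Q_s$ **$\alpha$-approximate** $R$ if
$$R\subseteq Q_1\cap\dots\cap Q_s\subseteq \tfrac1\alpha R .$$
For a covering polyhedron, this means that the intersection is a relaxation losing at most a factor $\alpha$ for every non-negative cost function. The case $\alpha=1$ is an exact description.

**Theorem 1.4.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $n$, there are a digraph $D$ with $n+2$ nodes and $2n+1$ edges and a positively intersecting supermodular function $p\le n$ such that $s\alpha\ge2^{\gamma n}$ whenever $s$ subflow polyhedra $\alpha$-approximate $R(D,p)$.*

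**Theorem 1.5.** *Fix an integer $k\ge3$ and a real $\alpha\ge1$. For every sufficiently large $n$, there are a digraph $D$ with $n+2$ nodes and a positively intersecting supermodular function $p\le k$ such that every $\alpha$-approximation of $R(D,p)$ needs $\Omega(n^{\,k-3-\lceil\log_2(k\alpha)\rceil})$ subflow polyhedra.*

Section 2 gives upper bounds showing that these exponents have the right order, in $n$ and in $k$ respectively.

**Remark.** The last sentence of Corollary 4.8 in the technical report [7] asserts the submodular flow property for positively $T$-intersecting supermodular bi-set functions. Theorem 1.3 shows that the word "positively" must be dropped for that assertion. The total dual integrality statement and the connectivity applications in [7] are not affected.

## 2 Preliminaries on submodular flows

We write $x(F):=\sum[x(e):e\in F]$. A **ring family** is a family of sets closed under union and intersection. A function on it is **supermodular** if (1) holds for all pairs.

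A submodular flow polyhedron [2] is given by a digraph on a node set $W$, possibly infinite bounds $l\le u$ on its edges, and a crossing supermodular function $\pi:2^W\to\mathbf R\cup\{-\infty\}$. It consists of the vectors $y$ with $l\le y\le u$ and $\varrho_y(Y)-\delta_y(Y)\ge\pi(Y)$ for every $Y\subseteq W$. We use two standard facts (see [6, 8]).

**(A)** If the polyhedron is non-empty, then $\pi$ can be chosen supermodular on all pairs, with $\pi(\emptyset)=\pi(W)=0$.

**(B)** For such a $\pi$, the polyhedron is non-empty if and only if $\varrho_u(Y)-\delta_l(Y)\ge\pi(Y)$ for every $Y\subseteq W$.

**Lemma 2.1.** *Let $Q\subseteq\mathbf R^A$ be a subflow polyhedron containing a translate of $\mathbf R_+^A$. There are a digraph $(W,A)$, a ring family $\mathcal L$ on $W$, and a supermodular function $f:\mathcal L\to\mathbf R$ such that no edge leaves a member of $\mathcal L$ and*
$$Q=\{x:\ x(\Delta(Y))\ge f(Y)\text{ for every }Y\in\mathcal L\},$$
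*where $\Delta(Y)$ is the set of edges entering $Y$ in $(W,A)$.*

**Proof.** Let $Q$ be the projection of a submodular flow polyhedron on node set $W_0$, with $\pi$ as in (A). Subdivide each $e\in A$ by a new node. One half keeps the name $e$ and has no bounds, while the other half inherits the bounds of $e$. Extend $\pi$ to the new node set $W$ by $\pi(Y):=\pi(Y\cap W_0)$. The inequalities of a new node and of its complement force the two halves to carry equal values. Hence the projection is still $Q$.

Let $B$ be the set of edges not in $A$. For fixed $x\in\mathbf R^A$, the function $\varrho_x-\delta_x$ is modular and vanishes on $\emptyset$ and $W$. Apply (B) to $(W,B)$ and $\pi-(\varrho_x-\delta_x)$. We obtain that $x\in Q$ if and only if
$$\varrho_x(Y)-\delta_x(Y)\ge f(Y):=\pi(Y)-\varrho_u(Y)+\delta_l(Y)\quad\text{for every }Y\subseteq W,$$
where the last two terms are computed in $B$.

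Since $l\le u$, each edge of $B$ contributes a supermodular term. Thus $f$ is supermodular, and the sets with finite $f$ form a ring family $\mathcal L$. If some $e\in A$ left a member of $\mathcal L$, then increasing $x(e)$ would lead out of $Q$ from any starting point, contrary to the hypothesis. •

The next proposition gives the upper bounds against which our results should be measured.

**Proposition 2.2.** *Let $p$ be positively intersecting supermodular.*

*(a) For every $s\geq 1$, there are $s$ subflow polyhedra which $\lceil 2^{|V|}/s\rceil$-approximate $R(D,p)$.*

*(b) If $p\le k$, where $k\geq1$, then $R(D,p)$ is the intersection of at most $(|V|+1)^{2k-1}$ subflow polyhedra.*

**Proof.** (a) Divide the sets of positive $p$-value into $s$ classes of size at most $\alpha:=\lceil2^{|V|}/s\rceil$. For a class $\mathcal C$ and $F\subseteq A$, let
$$h(F):=\sum[p(Z): Z\in\mathcal C,\text{ every edge entering }Z\text{ is in }F].$$
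This function is supermodular. Hence $\{x: x(F)\ge h(F)/\alpha\text{ for every }F\subseteq A\}$ is a contra-polymatroid, and in particular a subflow polyhedron. It contains $R(D,p)$, since $h(F)/\alpha$ is at most the largest term of the sum. Its points are non-negative and satisfy $\varrho_x(Z)\ge p(Z)/\alpha$ for $Z\in\mathcal C$.

(b) For disjoint $I,O\subseteq V$ with $I\ne\emptyset$, let $\mu(I,O):=\max\{p(Z):I\subseteq Z\subseteq V-O\}$. If this is positive, the maximizers form a ring family $\mathcal F(I,O)$. By Theorem 1.2, their covering inequalities together with $x\ge0$ define a subflow polyhedron. It suffices to show that each $X$ with $p(X)>0$ lies in some $\mathcal F(I,O)$ with $|I|\le k$ and $|O|\le k-1$.

Start with a singleton $I\subseteq X$ and $O=\emptyset$. If $X\notin\mathcal F(I,O)$, there are $v\in X$ and $w\notin X$ such that no member of $\mathcal F(I,O)$ contains $v$ and avoids $w$. Indeed, otherwise $X$ would be a union of intersections of members. Adding $v$ to $I$ and $w$ to $O$ decreases $\mu$ and preserves $\mu\ge p(X)\ge1$. This can happen at most $k-1$ times. •

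## 3 Coverings by parallel paths

All our examples use the same digraph $D_n$. Its node set is $U\cup\{r,t\}$, where $|U|=n$. Its edges are $rt$ and, for each $v\in U$, the two edges $rv$ and $vt$. For $S\subseteq U$, the edges entering $S+t$ form the set
$$C(S):=\{rt\}\cup\{rv:v\in S\}\cup\{vt:v\in U-S\}.$$

Call $q:2^U\to\mathbf Z_+$ **admissible** if it satisfies (1) for any two sets of positive value, including disjoint ones. Put $p(S+t):=q(S)$ for $S\subseteq U$, and let $p$ be zero elsewhere. Then $p$ is positively intersecting supermodular, and its covering polyhedron is
$$R(q):=\{x\ge0:\ x(C(S))\ge q(S)\text{ for every }S\subseteq U\}.$$

### 3.1 Representatives and their signs

Let $K:=\max q$. Fix a subflow polyhedron $Q\supseteq R(q)$, and take $\mathcal L$, $f$ and $\Delta$ from Lemma 2.1. We say that $Y\in\mathcal L$ **represents** $S$ if $\Delta(Y)=C(S)$. For $\varepsilon\ge0$, let $x_{S,\varepsilon}$ be the vector with value $\varepsilon$ on $rt$, zero on the rest of $C(S)$, and $K$ outside $C(S)$.

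**Lemma 3.1.** *(a) For every $Y\in\mathcal L$,*
$$f(Y)\le\max\big(\{0\}\cup\{q(S):C(S)\subseteq\Delta(Y)\}\big)\le K.$$

*(b) If $x_{S,\varepsilon}\notin Q$, then $S$ has a representative $Y$ with $f(Y)>\varepsilon$.*

**Proof.** (a) Let $\mu$ be the maximum. Let $x$ be $K$ outside $\Delta(Y)$ and zero on $\Delta(Y)$, except that $x(rt):=\mu$ if $rt\in\Delta(Y)$. Then $x\in R(q)\subseteq Q$, so $f(Y)\le x(\Delta(Y))\le\mu$.

(b) Some $Y\in\mathcal L$ satisfies $0\le x_{S,\varepsilon}(\Delta(Y))<f(Y)\le K$. Hence $\Delta(Y)\subseteq C(S)$. By (a), $\Delta(Y)$ includes some $C(S')$. All these sets have $n+1$ elements, so $\Delta(Y)=C(S)$ and $f(Y)>\varepsilon$. •

Let $\sigma_Y(e)\in\{0,1,2\}$ be the number of ends of $e$ that lie in $Y$ in the auxiliary digraph $(W,A)$. No edge leaves a member of $\mathcal L$. Therefore $e\in\Delta(Y)$ exactly when $\sigma_Y(e)=1$, and
$$\sigma_{Y\cap Y'}=\min(\sigma_Y,\sigma_{Y'}),\qquad \sigma_{Y\cup Y'}=\max(\sigma_Y,\sigma_{Y'}).\tag{2}$$
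The **state** of $Y$ at $v\in U$ is the pair $(\sigma_Y(rv),\sigma_Y(vt))$. A representative of $S$ has one of four states at $v$, to which we attach signs as follows.

| | positive | negative |
|---|---|---|
| $v\in S$ | $(1,2)$ | $(1,0)$ |
| $v\notin S$ | $(0,1)$ | $(2,1)$ |

Two states **clash** if they differ in both row and column of this table. For a non-empty family $\mathcal Y$ of representatives, let $M(\mathcal Y)$ be the maximum of $f$ on the ring family generated by $\mathcal Y$. Note that $M(\mathcal Y)\le K$.

**Lemma 3.2.** *Suppose that the members of $\mathcal Y'$ have a common state at $v$, the members of $\mathcal Y''$ have a common state at $v$, and these two states clash. Then $M(\mathcal Y'\cup\mathcal Y'')\ge M(\mathcal Y')+M(\mathcal Y'')$.*

**Proof.** Let $Y'$ and $Y''$ attain the two maxima. By (2), they have the same two clashing states at $v$. Hence either $Y'\cap Y''$ has state $(0,0)$ or $Y'\cup Y''$ has state $(2,2)$. That set is entered by neither $rv$ nor $vt$, so its $f$-value is at most zero by Lemma 3.1(a). By supermodularity, the other set has value at least $f(Y')+f(Y'')$. •

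A node is **regular** for $\mathcal Y$ if no two members of $\mathcal Y$ clash at it. For an expression $\tau$ built from variables by $\cap$ and $\cup$, let $\tau^*$ be obtained by interchanging the two operations.

**Lemma 3.3.** *Let $Y_1,\dots,Y_m$ represent $S_1,\dots,S_m$. The regular nodes can be divided into **positive** and **negative** ones so that the following holds for every expression $\tau$ and every regular node $v$. Exactly one of $rv$ and $vt$ enters $\tau(Y_1,\dots,Y_m)$. For positive $v$, it is $rv$ if and only if $v\in\tau(S_1,\dots,S_m)$. For negative $v$, it is $rv$ if and only if $v\in\tau^*(S_1,\dots,S_m)$.*

**Proof.** Suppose first that $v$ belongs to some but not all of the $S_i$. Then regularity forces all states at $v$ to have the same sign, and we give $v$ this sign. The claim follows from (2), since $(1,2)>(0,1)$ and $(1,0)<(2,1)$ coordinatewise.

If $v$ belongs to all or none of the $S_i$, then one coordinate of the state is always 1 and the other is always 0 or 2. By (2), this persists under unions and intersections, so either sign will do. •

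In particular, if all nodes are regular, then every $\tau(Y_1,\dots,Y_m)$ represents a set $S$ and has $f$-value at most $q(S)$.

### 3.2 A counterexample with values 0, 1, 2

Let $U$ consist of five **rows** $0,1,2,3,4$ and five **columns** $a,b,c,d,u$. Let $H$ be the bipartite graph on $U$ formed by the circuit $1\,a\,2\,b\,3\,c\,4\,d$, the edges from $0$ to $a,b,c,d$, and the edges from $u$ to $1,2,3,4$. Let $F_0$ be its 4-circuit on $\{0,4,c,d\}$.

Any two nodes of $H$ have at most two common neighbours. Hence each complete bipartite subgraph is a star or a 4-circuit, and two distinct 4-circuits share at most one edge.

Write $S\subseteq U$ as $[I,J]$, where $I$ is the set of rows *outside* $S$ and $J$ is the set of columns *in* $S$. Thus
$$[I,J]\cap[I',J']=[I\cup I',J\cap J'],\qquad [I,J]\cup[I',J']=[I\cap I',J\cup J'].$$
Let $H[S]$ be the set of edges between $I$ and $J$. Define
$$q(S):=\begin{cases}2&\text{if }H[S]=\emptyset,\\ 1&\text{if }H[S]\neq\emptyset\text{ is the edge set of a complete bipartite graph other than }F_0,\\ 0&\text{otherwise.}\end{cases}$$

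The idea is that $2-q$ imitates the ranks, truncated at 2, of the submatrices of a matrix with support $H$. The graph $H$ quadrangulates the sphere, and we declare all faces but one to be singular. No matrix has this property, by the principle behind the incidence theorems of Fomin and Pylyavskyy [4]. We shall see that for this graph submodularity alone excludes it.

**Claim 3.4.** *The function $q$ is admissible.*

**Proof.** Let $q(S),q(S')>0$. Choose an edge of $F_0$ that lies in none of those among $H[S],H[S']$ which are 4-circuits. Let $\Gamma$ be the real $5\times 5$ matrix with entry 2 on this edge, 1 on the other edges of $H$, and 0 elsewhere.

For $T=[I,J]$, let $\operatorname{rk}(T)$ be the rank of the submatrix with rows $I$ and columns $J$. This function is submodular, since it equals the rank of $T$ in the column matroid of $(\mathrm{Id}\,|\,\Gamma)$ minus the number of rows in $T$. A matrix of rank one has complete bipartite support, and the submatrix on $F_0$ is non-singular. Hence $q\ge2-\operatorname{rk}$ everywhere. Equality holds on $S$ and $S'$, and (1) follows. •

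**Proof of Theorem 1.3.** Suppose that $Q=R(q)$ is a subflow polyhedron. For each $S$ with $q(S)>0$, apply Lemma 3.1 with $\varepsilon$ increasing to $q(S)$. As $\mathcal L$ is finite, we get a representative $Y_S$ with $f(Y_S)=q(S)$.

Since $q(\emptyset)=q(U)=K=2$, Lemma 3.2 shows that no $Y_S$ clashes with $Y_\emptyset$ or $Y_U$. Thus at each node $Y_\emptyset$ and $Y_U$ have the same sign, and every $Y_S$ has this sign too. So all nodes are regular.

By Lemma 3.3, $Y_\emptyset\cup Y_U$ represents the set $U^+$ of positive nodes, and $Y_\emptyset\cap Y_U$ represents the set $U^-$ of negative nodes. Hence $q(U^+)+q(U^-)\ge4$, which means that no edge of $H$ joins $U^+$ and $U^-$. Since $H$ is connected, all nodes have the same sign.

Consequently, in the ring family generated by the sets $Y_S$, union and intersection correspond to union and intersection of the represented sets, possibly interchanged. Let $\beta(S)$ be the minimum of $2-f(Y)$ over the members $Y$ of this ring family that represent $S$. Then $\beta$ is a submodular function on a ring family over $U$. It satisfies $\beta\ge2-q$, and it is defined and equal to $2-q$ wherever $q>0$.

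Each line of the following table applies submodularity to the first two sets. The last two sets are their union and intersection, in some order. The bounds refer to $\beta$. Those in the first three columns come from $q$ or from earlier lines.

| first set | second set | lower bound | conclusion |
|---|---|---|---|
| $[12,acu]\le1$ | $[34,acu]\le1$ | $[\emptyset,acu]\ge0$ | $[1234,acu]\le2$ |
| $[23,bdu]\le1$ | $[14,bdu]\le1$ | $[\emptyset,bdu]\ge0$ | $[1234,bdu]\le2$ |
| $[1234,acu]\le2$ | $[1234,bdu]\le2$ | $[1234,u]\ge1$ | $[1234,abcdu]\le3$ |
| $[013,ad]\le1$ | $[013,bc]\le1$ | $[013,\emptyset]\ge0$ | $[013,abcd]\le2$ |
| $[1234,abcdu]\le3$ | $[013,abcd]\le2$ | $[13,abcdu]\ge2$ | $[01234,abcd]\le3$ |
| $[01234,abcd]\le3$ | $[024,ab]\le1$ | $[01234,ab]\ge2$ | $[024,abcd]\le2$ |
| $[024,abcd]\le2$ | $[2,cd]\le0$ | $[2,abcd]\ge1$ | $[024,cd]\le1$ |

The edges between $\{0,2,4\}$ and $\{c,d\}$ form $F_0$. Hence $\beta([024,cd])\ge2$, contradicting the last line. • •

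## 4 Lower bounds on the number of subflow polyhedra

Both constructions use a large family $\mathcal G$ of sets with $q$-value 1. Suppose that $Q_1,\dots,Q_s$ $\alpha$-approximate $R(q)$, and put $\varepsilon:=1/(2\alpha)$. For $G\in\mathcal G$, the vector $x_{G,\varepsilon}$ is not in $\frac1\alpha R(q)$, so some $Q_i$ excludes it.

For a fixed subflow polyhedron $Q\supseteq R(q)$, call $\mathcal Y\subseteq\mathcal L$ **good** if its members represent distinct members of $\mathcal G$ and have $f$-value larger than $\varepsilon$. By Lemma 3.1(b),
$$\text{some }Q_i\text{ has a good family of size at least }|\mathcal G|/s.\tag{3}$$
We shall show that a large good family has many clashes. Repeated use of Lemma 3.2 then forces $f$ above $K$.

### 4.1 An exponential bound

The **atoms** of $j$ subsets of $U$ are the $2^j$ cells of their Venn diagram. For large $n$, there is a family $\mathcal G$ of $N:=\lfloor2^{n/10^6}\rfloor$ subsets of $U$ such that
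$$\text{every atom of }j\le8\text{ distinct members has size between }0.9\,n/2^j\text{ and }1.1\,n/2^j.\tag{4}$$
Indeed, choose the members independently and uniformly. It suffices to consider $j=8$. By Chernoff's bound, the probability of failure is at most $2^9N^8e^{-n/76800}$, which tends to zero.

Let $k:=\lceil n/7\rceil$, and call $S$ **small** if $|S|<k$. By (4), the intersection of three distinct members of $\mathcal G$ is small, while that of two is not. Define
$$q(S):=\begin{cases}4(k-|S|)&\text{if }S\text{ is small},\\ 2&\text{if }S\text{ is the intersection of two distinct members of }\mathcal G,\\ 1&\text{if }S\in\mathcal G,\\0&\text{otherwise.}\end{cases}$$
Then $K=4k\le n$.

**Claim 4.1.** *The function $q$ is admissible.*

**Proof.** Let $S,S'$ be incomparable sets of positive value. If both are small, (1) follows because $q(T)\ge4(k-|T|)$ for every $T$. If only $S$ is small, then $q(S\cap S')\ge q(S)+4$. If both are in $\mathcal G$, then $q(S\cap S')=2$. In the remaining cases neither is small and $S\cap S'$ lies in three distinct members of $\mathcal G$, so $q(S\cap S')\ge4$. •

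We need an inequality whose right-hand side contains no plain union or intersection of the given sets.

**Lemma 4.2.** *A real-valued supermodular function $f$ on a ring family satisfies*
$$\begin{aligned}\sum_{i=1}^4f(Y_i)\le{}&f(Y_1\cap Y_2\cap(Y_3\cup Y_4))+f(Y_3\cap Y_4\cap(Y_1\cup Y_2))\\&+f(Y_1\cup Y_4\cup(Y_2\cap Y_3))+f(Y_2\cup Y_3\cup(Y_1\cap Y_4)).\end{aligned}$$

**Proof.** Put $Z_1:=Y_4\cup(Y_2\cap Y_3)$, $Z_2:=Z_1\cap Y_1$, $Z_3:=Z_2\cup Y_2=Y_2\cup(Y_1\cap Y_4)$, and $Z_4:=Z_3\cap Y_3$. Then $Z_4\cup Y_4=Z_1$. Add the supermodular inequalities of the four pairs $(Z_i,Y_i)$. Each $f(Z_i)$ occurs once on each side and cancels. The sets remaining on the right are $Z_2\cap Y_2$, $Z_4\cap Y_4$, $Z_1\cup Y_1$ and $Z_3\cup Y_3$, which are those in the statement. •

**Lemma 4.3.** *A good family of eight sets has at least $n/300$ irregular nodes.*

**Proof.** Suppose not. By (4), every atom of at most eight members of $\mathcal G$ contains a regular node. Give the regular nodes the signs of Lemma 3.3. Take any four of the eight representatives, say $Y_1,\dots,Y_4$, representing $G_1,\dots,G_4$. We first show that

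$(*)$ one atom of $G_1,\dots,G_4$ has no positive node, and another has no negative node.

One of the four terms on the right in Lemma 4.2 is positive. After renumbering, it is $f(Y)$, where $Y$ is $Y_1\cap Y_2\cap(Y_3\cup Y_4)$ or $Y_1\cup Y_2\cup(Y_3\cap Y_4)$. By Lemma 3.1(a), there is a set $S$ with $q(S)>0$ and $C(S)\subseteq\Delta(Y)$. Put
$$I:=G_1\cap G_2\cap(G_3\cup G_4),\qquad O:=G_1\cup G_2\cup(G_3\cap G_4).$$
By Lemma 3.3, $S$ agrees with $I$ on the regular nodes of one sign, and with $O$ on those of the other sign.

As $I\subseteq O$, every regular node of $I$ is in $S$. Hence $|S|\ge0.9\cdot 3n/16-n/300>n/7$, and $S$ is not small. For each $G\in\mathcal G-\{G_1,G_2\}$, the set $I-G$ includes an atom of at most five members. It therefore contains a regular node, so $S\not\subseteq G$. It follows that $S$ is $G_1$, $G_2$ or $G_1\cap G_2$. By symmetry, assume $G_1\cap G_2\subseteq S\subseteq G_1$.

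The atom $(G_1\cap G_2)-(G_3\cup G_4)$ lies in $S-I$, so its regular nodes have the sign belonging to $O$. The atom $G_2-(G_1\cup G_3\cup G_4)$ lies in $O-S$, so its regular nodes have the sign belonging to $I$. This proves $(*)$.

Now split the eight representatives into two quadruples. Intersect an atom of the first having no positive node with an atom of the second having no negative node. The result is an atom of eight members without a regular node, a contradiction. •

**Proof of Theorem 1.4.** Let $\mathcal Y$ be good, with $m\ge8$ members. By Lemma 4.3 and averaging, some node $v$ is irregular for at least a $1/300$ fraction of the eight-element subfamilies. Each such subfamily has 28 pairs, so at least a $1/8400$ fraction of all pairs clash at $v$.

There are only two clashing pairs of states. For one of them, the subfamilies $\mathcal Y'$ and $\mathcal Y''$ having these states at $v$ satisfy $|\mathcal Y'||\mathcal Y''|\ge m(m-1)/33600$. Both have at most $m-1$ members. Hence both have at least $m/33600>m/2^{16}$ members.

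By Lemma 3.2 and induction on $j\geq0$, every good family with at least $2^{16j}$ members has $M(\mathcal Y)>2^j\varepsilon$. Since $M(\mathcal Y)\le n$, every good family has at most $(2n/\varepsilon)^{16}=(4n\alpha)^{16}$ members. Now (3) gives $s(4n\alpha)^{16}\ge N$. Therefore $s\alpha\ge N^{1/16}/(4n)$, as required. • •

Since the bound tolerates approximation, it also applies to Minkowski sums.

**Corollary 4.4.** *If the polyhedron $R(q)$ constructed above is the Minkowski sum of $s$ subflow polyhedra, then $s\ge2^{\gamma n/2}$.*

**Proof.** Let $R(q)=Q_1+\dots+Q_s$. Every coordinate has minimum zero on $R(q)$. After translations summing to zero, the same holds on each $Q_i$.

The set $Q_i':=Q_i+\mathbf R^A_+$ is a subflow polyhedron. To see this, subdivide as in Lemma 2.1 and add, for each $e\in A$, an auxiliary reverse edge with bounds $0$ and $\infty$. Each $Q_i'$ contains $R(q)$, and $x\in\bigcap Q_i'$ implies $sx\in R(q)$. So Theorem 1.4 applies with $\alpha=s$. •

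### 4.2 Bounded requirements

Now fix $k\ge3$ and $\alpha\ge1$. Implicit constants may depend on both. Let $\mathcal G$ be a maximal family of $2k$-element subsets of $U$, any two of which share at most $k-2$ elements. Every $2k$-set shares at least $k-1$ elements with some member, and one member accounts in this way for $O(n^{k+1})$ sets. Hence $|\mathcal G|=\Omega(n^{k-1})$. Define
$$q(S):=\begin{cases}k-|S|&\text{if }|S|<k,\\1&\text{if }S\in\mathcal G,\\0&\text{otherwise.}\end{cases}$$

This function is admissible, with $K=k$. Indeed, for two sets of size less than $k$, use $q(T)\ge k-|T|$. If $|S|<k$ and $S\not\subseteq G\in\mathcal G$, then $q(S\cap G)\ge q(S)+1$. Finally, the intersection of two distinct members of $\mathcal G$ has value at least 2.

**Lemma 4.5.** *A good family for which every node is regular has $O(n^2)$ members.*

**Proof.** Let $U^+$ and $U^-$ be the sets of positive and negative nodes. We show that the represented sets $G$ have only $O(n)$ distinct traces $G\cap U^+$. Interchanging unions and intersections of representatives gives the same bound for $U^-$. Since $G$ is determined by its two traces, the lemma follows.

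Put $\theta:=\varepsilon/(8k^2)$, and choose an integer $\lambda\ge(2k+1)/\theta$ with $(1-\theta^{2k})^\lambda\le\theta$. By the sunflower lemma of Erdős and Rado [3], there is a constant $d$ such that any $d$ distinct sets of size at most $2k$ include $\lambda+1$ sets whose pairwise intersections all equal one set, the kernel. Removing the kernel leaves pairwise disjoint petals, at least $\lambda$ of which are non-empty.

Suppose that there are more than $dn+1$ traces. As long as some node lies in at least one but fewer than $d$ traces, discard those traces. At most $dn$ are discarded. Thus the union $T$ of the remaining traces is non-empty, and each node of $T$ lies in at least $d$ of them. For each remaining trace, choose one represented set having that trace.

For each $v\in T$, fix a sunflower among the remaining traces containing $v$. Its kernel contains $v$ and has at most $k-2$ elements. Note also that $|T|\ge\lambda$.

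Form $T_0\subseteq T$ by taking each node independently with probability $\theta$. Let $T_1$ consist of $T_0$ and the nodes whose sunflower has no petal included in $T_0$. The expected size of $T_1$ is at most $2\theta|T|$. Fix an outcome with $|T_1|\le2\theta|T|$.

We build a sequence $G_1,\dots,G_m$ of chosen sets, allowing repetitions. Begin with at most $2k+1$ sets whose intersection equals that of all chosen sets. Continue with at most $|T_1|$ sets covering $T_1$. So far we have $m_0\le3\theta|T|$ terms. Then, as long as some $v\in T$ is uncovered, append a set from the sunflower of $v$ whose petal lies in $T_0$. At the end $T$ is covered, so $m\ge|T|/(2k)$.

Let $Y_i$ be the representative of $G_i$, and put $Z_i:=Y_i\cap(Y_1\cup\dots\cup Y_{i-1})$ for $i\ge2$. For $i>m_0$, let $N_i$ be the set of nodes of $T$ first covered by $G_i$. It lies in a kernel, so $1\le|N_i|\le k-2$. Since $G_1\cap\dots\cap G_{i-1}\subseteq G_i$, Lemma 3.3 shows that $Z_i$ represents $G_i-N_i$. This set has more than $k$ and fewer than $2k$ elements, so $f(Z_i)\le0$. Repeated use of supermodularity gives
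$$\frac{\varepsilon|T|}{2k}<\sum_{i=1}^mf(Y_i)\le f(Y_1\cup\dots\cup Y_m)+\sum_{i=2}^mf(Z_i)\le km_0\le\frac{3\varepsilon|T|}{8k},$$
a contradiction. •

**Proof of Theorem 1.5.** Let $L=O(n^2)$ be the bound of Lemma 4.5, and let $\mathcal Y$ be good with $m>2L$ members. Call a state at a node rare if fewer than $m/(8n)$ members have it there. There are $4n$ pairs of a node and a state, so more than $m/2>L$ members have no rare state. Two of these members clash, by Lemma 4.5. Hence Lemma 3.2 applies to two non-empty subfamilies of $\mathcal Y$, each of size at least $m/(8n)$.

By induction on $j\ge0$, every good family with more than $2L(8n)^j$ members has $M(\mathcal Y)>2^{j+1}\varepsilon=2^j/\alpha$. For $j=\lceil\log_2(k\alpha)\rceil$, this contradicts $M(\mathcal Y)\le k$. Thus good families have $O(n^{j+2})$ members, and (3) gives $s=\Omega(n^{k-3-j})$. • •

## 5 Conclusion

For total dual integrality, it makes no difference whether the supermodular inequality is required for all intersecting pairs or only for those of positive value. For the reduction to submodular flows, we showed that it matters as soon as the value 2 is permitted. With values linear in the number of nodes, even subexponentially many submodular flow polyhedra cannot achieve a subexponential approximation factor. Since set-functions are special bi-set functions, the same limits apply to Theorem 4.5 of [7].

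Two questions remain open. For functions bounded by $k$, the correct exponent lies between $k-O(\log k)$ and $2k-1$, and we do not know where. Also, our bounds cover coordinate projections, their intersections and their Minkowski sums, but not general linear maps. We do not know whether $R(D,p)$ is always a linear image of a submodular flow polyhedron with polynomially many edges.
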